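# Statistical Inference for Irregular Risk Minimization via the Bayesian Bootstrap: Valid Coverage under Local Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Posteriors for risk minimizers are usually calibrated by matching a normal limit to the sandwich covariance. There may be nothing to match when the loss is discontinuous or the risk has a singular Hessian, and the bootstrap can then be inconsistent. We prove that equal-tailed credible intervals from the Bayesian bootstrap, and Efron's percentile intervals, nevertheless have at least their nominal limiting coverage. The main conditions are that the localized empirical risk has a Gaussian limit, that this limit is symmetric about the target, and that it has a unique minimizer whose component of interest has no atom at zero. The intervals need no tuning and shrink at the rate of the empirical risk minimizer.

Under standard smoothness conditions, the result covers the maximum score estimator and linear treatment rules in every fixed dimension. It also covers classes of risks with zero or infinite curvature. Without symmetry, we obtain a sharp bound on the coverage in terms of the median bias of the posterior median. The proof rests on the Gaussian isoperimetric inequality. For regression with independent symmetric errors and an equivariant estimator, half-sample weights give coverage at least $1-2\alpha$ at nominal level $1-\alpha$, for every sample size and dimension.

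***Keywords—*** Bayesian bootstrap; Risk minimization; Cube root asymptotics; Singular Hessian; Gaussian isoperimetry; Percentile interval

## 1 Introduction

We study posterior inference on the minimizer $\theta^*$ of a risk $\mathcal R(\theta)=\mathbb E[\ell(X,\theta)]$ over $\Theta\subset\mathbb R^d$, given an i.i.d. sample $X_{1:n}$ and no model for its distribution. The goal is a posterior whose credible intervals are also confidence intervals.

The Gibbs posterior (Bissiri et al., 2016) has this property only in special cases, and its learning rate must be tuned (Syring and Martin, 2019; Luo and Cacicedo Germano, 2026). Tang and Yang (2021) removed the tuning. They combined the exponentially tilted empirical likelihood (ETEL) of Schennach (2005) with a risk penalty, and showed that the resulting Bayesian PETEL posterior is asymptotically normal with the sandwich covariance. Frazier et al. (2023) reach the same limit by another construction. These arguments need an informative gradient and a positive definite Hessian.

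Many risk minimization problems lack one of the two. The misclassification loss has zero gradient almost everywhere, and its empirical minimizer, the maximum score estimator (Manski, 1975), converges at rate $n^{-1/3}$ to a non-normal limit (Kim and Pollard, 1990). Estimated thresholds and linear treatment rules behave in the same way. In quantile regression, a density that vanishes or is unbounded at the quantile changes both the rate and the limit (Knight, 1998). So does a singular Hessian.

The bootstrap is inconsistent in cube root problems (Abrevaya and Huang, 2005; Léger and MacGibbon, 2006), and several replacements have been developed. Subsampling (Delgado et al., 2001), the numerical bootstrap (Hong and Li, 2020) and the reshaped bootstrap (Cattaneo et al., 2020) each need a tuning sequence and information about the rate or the shape of the risk. Two other methods avoid this by splitting the sample. Kuchibhotla et al. (2024) require only asymptotic median unbiasedness, and Takatsu and Kuchibhotla (2025) require no such condition. Neither method yields a posterior or reduces to the efficient interval in regular problems.

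In this article, we show that the unmodified Bayesian bootstrap already gives valid intervals in these problems, provided the local limit is symmetric. Its posterior has the wrong shape, but the error can only increase coverage. We prove three results.

1. In any Gaussian limit experiment, a credible bound that is valid at level $1/2$ is valid at every higher level (Theorem 1). This holds for every Borel hypothesis, in finite or infinite dimension, and comes with a sharp bound when validity at level $1/2$ fails.
2. Consequently, Bayesian bootstrap and percentile intervals are asymptotically valid for locally symmetric risk minimization problems with Gaussian limits (Theorem 2). The symmetry is automatic for linear classification under the usual smoothness conditions (Corollary 1), and for a class of singular risks (Corollary 2). The Bayesian PETEL posterior can undercover severely in the latter class (Proposition 1).
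3. For regression with independent symmetric errors and an equivariant estimator, half-sample weights give a finite-sample guarantee that loses a factor of two in the error probability (Theorem 3).

The closest earlier work is by Chakraborty and Ghosal (2021). They expressed the limiting coverage of a credible interval in monotone regression as a functional of two Brownian motions, and found by simulation that it exceeds the credible level. Their functional is a one-dimensional case of ours, so Theorem 1 proves that it is never below that level. Kaplan and Zhuo (2021) relate the size of Bayesian tests in Gaussian limits to the shape of the null set.

Our tools are known. The bootstrap limit in Lemma 1 is of the type found by Abrevaya and Huang (2005). The Lipschitz property of Gaussian probabilities on the probit scale is the shift inequality of Kuelbs and Li (1998), which also underlies randomized smoothing (Cohen et al., 2019). To our knowledge, its combination with isoperimetry to control coverage is new.

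Section 2 gives the background and Section 3 defines the posterior. Section 4 states the results and Section 5 discusses their scope. The proofs are in Appendices A and B.

## 2 Background and Problem Formulation

We want an interval for a real parameter $\psi^*=\psi(\theta^*)$, typically $a^T\theta^*$. Write $\mathcal R_n(\theta)=n^{-1}\sum_i\ell(X_i,\theta)$ for the empirical risk.

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $z_u=\Phi^{-1}(1-u)$. We set $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$. For a posterior $\Pi$, let $Q(u)=\inf\{t:\Pi(\psi\le t)\ge u\}$. Its equal-tailed interval at level $1-\alpha$, where $0<\alpha<1$, is $[Q(\alpha/2),Q(1-\alpha/2)]$.

Weak convergence is denoted by $\rightsquigarrow$, and $\lesssim$ hides a constant. All function classes are assumed pointwise measurable. Empirical minimizers are assumed to exist, and any measurable rule may break ties.

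### 2.2 Bayesian PETEL in irregular problems

Let $g(x,\theta)$ be a gradient or subgradient of the loss. Let $p_i(\theta)$ be the probabilities of maximal entropy that satisfy $\sum_ip_i(\theta)g(X_i,\theta)=0$. Given a prior $\pi$ and a penalty $\alpha_n$, the Bayesian PETEL posterior is

$$
\pi_{\rm PE}(\theta\mid X_{1:n})\propto\pi(\theta)\,e^{-\alpha_n\mathcal R_n(\theta)}\prod_{i=1}^np_i(\theta).
$$

For the misclassification loss, $g=0$ almost everywhere and the product carries no information. The next example shows that calibration can fail even when $g$ is informative. It lies outside the assumptions of Tang and Yang (2021), because the risk has infinite curvature at $\theta^*$.

**Proposition 1.** *Let $X={\rm sign}(W)|W|^\lambda$, with $W$ uniform on $[-1,1]$ and $\lambda>1$. Take $\ell(x,\theta)=|x-\theta|/2$, the uniform prior on $[-1,1]$, and any $0\le\alpha_n=o(n)$. The limiting coverage of the equal-tailed Bayesian PETEL interval for the median is strictly below $1-\alpha$, and it tends to zero as $\lambda\to\infty$.*

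## 3 Bayesian Inference for Irregular Risk Minimization

### 3.1 The weighted posterior

Draw weights $w=(w_1,\dots,w_n)$ independently of the data, and let

$$
\theta^w\in\arg\min_{\theta\in\Theta}\sum_{i=1}^nw_i\,\ell(X_i,\theta).
$$

The *weighted posterior* $\Pi_n$ is the law of $\theta^w$ given the data, and $I_n$ is its equal-tailed interval for $\psi$. We allow two kinds of weights:

- i.i.d. nonnegative weights with mean one and variance one;
- multinomial $(n;1/n,\dots,1/n)$ weights.

Exponential weights give the Bayesian bootstrap (Rubin, 1981; Lyddon et al., 2019), which is the posterior of the risk minimizer under the noninformative limit of a Dirichlet process prior. Multinomial weights make $I_n$ the percentile interval of Efron (1981). The quantiles are used as they are. Our results do not apply to the "basic" bootstrap interval, which reflects them about the estimate.

A prior density $\pi$ can be included by reweighting $\Pi_n$ with $\pi$. Suppose $\pi$ is bounded, and is continuous and positive at $\theta^*$. In Corollaries 1 and 2 the posterior concentrates at $\theta^*$, so the reweighting changes it by $o_P(1)$ in total variation and the conclusions about $I_n$ remain true.

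### 3.2 Computation

Each posterior draw requires one minimization. Given $B$ draws with ordered values $\psi_{(1)}\le\dots\le\psi_{(B)}$, and $1\le j\le B/2$, define

$$
I_n^{j,B}=[\psi_{(j)},\psi_{(B+1-j)}].
$$

Under the symmetry condition below, this interval has limiting coverage at least $1-2j/(B+1)$ for fixed $B$. The range of 39 draws is then a valid 95% interval.

## 4 Theoretical Results and their Consequences

We first prove a coverage inequality in the Gaussian limit. We then transfer it to the weighted posterior, verify the assumptions in two classes of problems, and give a finite-sample result.

### 4.1 Analysis of the Gaussian limit

In the limit, the data contribute Gaussian noise $G$ and the weights add an independent copy $G'$. A posterior draw falls below the truth when $G+G'$ lies in a certain set $A$. The set depends on the unknown distribution and is usually neither convex nor smooth, so we allow it to be arbitrary.

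**Theorem 1.** *Let $G,G'$ be independent copies of a centered Gaussian element of a separable Fréchet space, and let $A$ be a Borel set. Define*

$$
U=\mathbb P(G+G'\in A\mid G),\qquad m=|\mathbb EU-\tfrac12|,
$$

$$
b_-=\Phi^{-1}\big(\mathbb P(U<\tfrac12)\big),\qquad b_+=\Phi^{-1}\big(\mathbb P(U>\tfrac12)\big).
$$

*For every $u\in(0,1/2)$:*

1. *$\mathbb P(U\le u)\le\Phi(b_--z_u)$ and $\mathbb P(U\ge1-u)\le\Phi(b_+-z_u)$. Both are equalities if $A=\{x:L(x)\le c\}$ for a continuous linear functional $L$ with ${\rm Var}\,L(G)>0$.*
2. *Suppose that a continuous linear map $\iota$ preserves the law of $G$, and that almost surely exactly one of $G+G'$ and $\iota(G+G')$ lies in $A$. Then both probabilities in part 1 are at most $u$.*
3. *Both probabilities in part 1 are at most $(u+2m)/(1-2u)$.*

The numbers $b_\pm$ measure the median bias of the posterior median. By part 1, $\mathbb P(U\le u)\le u$ holds for all $u<1/2$ if and only if $\mathbb P(U<1/2)\le1/2$. Half-spaces, which correspond to regular problems, are the worst case for a given bias. Thus non-normality, a nonstandard rate and multimodality cannot cause undercoverage unless they also bias the posterior median.

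### 4.2 Analysis of the weighted posterior

The distribution, the loss and the target may depend on $n$, while $d$ is fixed. Let $\theta_n:\mathcal H_n\to\Theta$ be bijections with $\theta_n(0)=\theta^*$, where $\mathcal H_n\subset\mathbb R^d$ contains any given ball for large $n$. Assume that, for some $\delta_n>0$ and $v\ne0$,

$$
\delta_n^{-1}\{\psi(\theta_n(h))-\psi^*\}\to v^Th\quad\text{locally uniformly.}\tag{1}
$$

The usual choice is $\theta_n(h)=\theta^*+\delta_nh$. For constants $c_n>0$, define the localized excess loss

$$
f_{n,h}(x)=c_n\{\ell(x,\theta_n(h))-\ell(x,\theta^*)\}.
$$

The positive constants $c,C,\beta,\gamma$ below do not depend on $n$ or $K$.

**Assumption A.1**: $n\mathbb Ef_{n,h}\to q(h)$ locally uniformly, with $q$ continuous. Moreover, $n\mathbb Ef_{n,h}\ge c|h|^\gamma$ for all $h\in\mathcal H_n$ with $|h|\ge1$.

**Assumption A.2**: (1) $n\mathbb E(f_{n,s}-f_{n,t})^2\to D(s,t)$ locally uniformly, with $D$ continuous. (2) For $K\ge1$, the class $\{f_{n,h}:|h|\le K\}$ has an envelope $F_{n,K}$ with $n\mathbb EF_{n,K}^2\le CK^{2\beta}$, where $\beta<\gamma$. For each fixed $K$, $\sup_xF_{n,K}(x)\to0$. (3) For every finitely supported probability $Q$ and $0<\varepsilon\le1$, this class is covered by at most $(C/\varepsilon)^C$ balls of radius $\varepsilon\|F_{n,K}\|_{L^2(Q)}$ in $L^2(Q)$.

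Let $G$ be the centered Gaussian process with $G(0)=0$ and $\mathbb E\{G(s)-G(t)\}^2=D(s,t)$. Lemma 1 shows that $G$ has a continuous version and that $q+\sqrt2G$ attains its minimum.

**Assumption A.3**: The minimizer $\hat h$ of $q+\sqrt2G$ is almost surely unique, and $\mathbb P(v^T\hat h=0)=0$.

**Assumption S** (local symmetry): $q(-h)=q(h)$ and $D(-s,-t)=D(s,t)$.

Assumptions A.1–A.3 are of the kind used to derive the limit law of an M-estimator. Assumption S concerns only the limit, and does not require the data distribution to be symmetric. It holds whenever $q$ is a quadratic form and $G$ has stationary increments.

Let $U,b_\pm,m$ be as in Theorem 1, for the space $C(\mathbb R^d)$ and the set

$$
A=\Big\{x:\ \inf_{v^Th\le0}(q+x)(h)\le\inf_{v^Th>0}(q+x)(h)\Big\}.\tag{2}
$$

**Theorem 2.** *Under (1) and Assumptions A.1–A.3, the following hold for either kind of weights.*

1. *$\Pi_n(\psi\le\psi^*)\rightsquigarrow U$, and $I_n$ has length $O_P(\delta_n)$.*
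2. *The error probability satisfies*
$$
\limsup_n\mathbb P(\psi^*\notin I_n)\le\min\Big\{\Phi(b_--z_{\alpha/2})+\Phi(b_+-z_{\alpha/2}),\ \frac{\alpha+4m}{1-\alpha}\Big\}.
$$
3. *If Assumption S also holds, each endpoint of $I_n$ errs with limiting probability at most $\alpha/2$, and*
$$
\liminf_n\mathbb P(\psi^*\in I_n)\ge1-\alpha,\qquad\liminf_n\mathbb P(\psi^*\in I_n^{j,B})\ge1-\frac{2j}{B+1}.
$$

The user needs none of $\delta_n$, $q$ and $D$. In a regular problem, $q$ is a positive definite quadratic form and $G$ is linear. Then $U$ is uniform and the coverage is exact, so part 3 cannot be improved. Part 2 shows that the weaker condition $\mathbb P(v^T\hat h\le0)=1/2$ already gives a nominal 95% interval a limiting coverage above 94.7%.

### 4.3 Analysis with a discontinuous loss

Let $X=(Y,V,Z)\in\mathbb R\times\mathbb R\times\mathbb R^d$ and

$$
\ell(X,\theta)=-Y\,\mathbf 1(V+Z^T\theta>0).
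$$

For $Y=\pm1$, this is the misclassification loss up to a term free of $\theta$. If $Y$ is an inverse-propensity-weighted treatment contrast, $\theta^*$ defines the best linear treatment rule. The case $Z\equiv1$ is threshold estimation.

Let $p(s\mid z)$ be the conditional density of $S=V+Z^T\theta^*$ given $Z=z$, and put $\mu_k(s,z)=\mathbb E[Y^k\mid S=s,Z=z]\,p(s\mid z)$.

**Assumption B**: (1) $\Theta$ is compact, and $\theta^*$ is the unique minimizer of the risk and an interior point. (2) $Y$, $Z$ and $p$ are bounded. (3) For $s$ in a fixed neighborhood of zero, $\partial_s\mu_1(s,z)$ exists and is bounded. (4) $\mu_2(s,z)$ is continuous at $s=0$, and $\inf_z\mu_2(0,z)>0$. (5) $H=\mathbb E[\partial_s\mu_1(0,Z)ZZ^T]$ is positive definite.

**Corollary 1.** *Under Assumption B, all conclusions of Theorem 2, including part 3, hold for $\psi=a^T\theta$ with any $a\ne0$, and $\delta_n=n^{-1/3}$.*

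The linear rule need not be the Bayes rule. The extra spread is also limited. By scaling, the minimizer of $q+\sqrt2G$ has the law of $2^{1/3}$ times the minimizer of $q+G$. The expected variance of the limiting posterior is therefore at most $2^{2/3}$ times the asymptotic variance of the empirical risk minimizer.

Symmetry cannot simply be dropped. Take $Z\equiv1$, and near zero let $\mu_1(s)=s$ for $s\ge0$ and $\mu_1(s)=Ls$ for $s<0$. The proof of Corollary 1 still gives Assumptions A.1–A.3, with $q(h)=h^2/2$ for $h\le0$ and $q(h)=Lh^2/2$ for $h>0$. As $L\to\infty$ with $\mu_2(0)$ fixed, the second infimum in (2) tends to zero while the first stays negative. Hence $U\to1$ in probability, and the limiting coverage tends to zero.

### 4.4 Analysis with a singular risk

**Assumption C**: (1) $\Theta$ is compact, and $\theta^*$ is the unique minimizer of the risk and an interior point. (2) $\ell(x,\cdot)$ is Lipschitz, uniformly in $x$. (3) For almost every $x$ it is differentiable at $\theta^*$ with gradient $g(x)$, and $\Delta=\mathbb E[gg^T]$ is positive definite.

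**Corollary 2.** *Let Assumption C hold and let $\psi=a^T\theta$. Suppose one of the following.*

1. *For some $\kappa>1$, $\delta^{-\kappa}\{\mathcal R(\theta^*+\delta h)-\mathcal R(\theta^*)\}\to q(h)$ locally uniformly as $\delta\downarrow0$. The function $q$ is even, differentiable and positive away from zero, and $a\ne0$.*
2. *$\mathcal R$ is $C^\infty$ near $\theta^*$, and its Hessian $H$ at $\theta^*$ has kernel $\mathcal N\ne\{0\}$. Minimize $\mathcal R(\theta^*+t+u)$ over small $u\in\mathcal N^\perp$. As a function of $t\in\mathcal N$, the result has a first nonconstant Taylor term $q_0$ that is a positive definite form of degree $\kappa$. Finally, $a\notin\mathcal N^\perp$.*

*Then all conclusions of Theorem 2, including part 3, hold with $\delta_n=n^{-1/(2\kappa-2)}$.*

When $\dim\mathcal N=1$, the condition on $q_0$ only says that the profiled risk is not flat to infinite order.

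Case 1 includes quantile regression at level $\tau$ with bounded covariates $Z$ and $\mathbb E[ZZ^T]$ nonsingular, when the error $e$ satisfies

$$
\mathbb P(e\le t\mid Z)-\tau=\{c(Z)+o(1)\}\,{\rm sign}(t)|t|^{\kappa-1}\qquad(t\to0)
$$

uniformly in $Z$, with $c$ bounded away from zero and infinity. Here $q(h)=\kappa^{-1}\mathbb E[c(Z)|Z^Th|^\kappa]$. The example of Proposition 1 has $\kappa=1+1/\lambda$, so the weighted posterior is valid there.

### 4.5 Analysis in finite samples

Let $Y_i=Z_i^T\theta^*+e_i$ and $\psi^*=a^T\theta^*$. Given the design, suppose the errors are independent and symmetric about zero. Their laws may differ and need not have moments.

For each $S\subset\{1,\dots,n\}$, let $t_S\in[-\infty,\infty]$ be a possibly randomized estimate of $\psi^*$ computed from the observations in $S$. Call the estimator *equivariant* if negating all the errors in $S$ reflects the conditional law of $t_S$ about $\psi^*$. This holds for the minimizer of $\sum_{i\in S}\rho(Y_i-Z_i^T\theta)$ for any even $\rho$, convex or not, when ties are broken equivariantly. It also holds for least median of squares. When $S$ does not determine an estimate, let $t_S=\pm\infty$ according to a fair coin.

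Let $\Pi_n$ be the law of $t_S$ for a uniformly random subset $S$. For minimizers of a sum, this is the weighted posterior with weights uniform on $\{0,2\}$.

**Theorem 3.** *In this setting, for every $n$, $d$, design and equivariant estimator, $\mathbb P(\psi^*\in I_n)\ge1-2\alpha$. The factor two cannot be reduced over this class of estimators.*

Hartigan (1969) proved exact coverage of subsample intervals for certain location estimators. Theorem 3 allows nuisance parameters and non-convex criteria. Its proof uses a tournament count of the kind used by Barber et al. (2021) and Guan (2024).

## 5 Discussion

For a locally symmetric problem with a Gaussian limit, a posterior can give valid intervals without approximating the sampling distribution of any estimator. The same procedure is exact in regular problems and remains valid, at the rate of the empirical risk minimizer, in the irregular problems of Section 4.

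In irregular problems we prove a lower bound on coverage, not equality. The results concern scalar parameters and global minimizers of the weighted risk. The asymptotic theory does not cover tied population minimizers, or non-Gaussian local limits such as those of change-point problems. Two questions remain open: whether joint credible regions satisfy a similar dimension-free inequality, and whether the bias $b_\pm$ can be removed from asymmetric problems without splitting the sample.

# Appendix

## A Proof of Main Results

### A.1 Proof of Theorem 1

Let $\|\cdot\|$ be the Cameron–Martin norm of $G$, and let $\mathcal K$ be its closed unit ball. We use two facts about a Borel set $E$.

First, if $\|k\|<\infty$, then

$$
\mathbb P(G+k\in E)\le\Phi\big(\Phi^{-1}(\mathbb P(G\in E))+\|k\|\big).\tag{3}
$$

Indeed, by the Cameron–Martin theorem, the log-likelihood ratio of $G+k$ to $G$ is normal with variance $\|k\|^2$. The Neyman–Pearson lemma then gives (3).

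Second, the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1974) states that every Borel set containing $E+r\mathcal K$ has probability at least $\Phi(\Phi^{-1}(\mathbb P(G\in E))+r)$.

**Step 1: a comparison between levels.** Let $T(x)=\Phi^{-1}(\mathbb P(x+G'\in A))$. This is a Borel function, and $U=\Phi(T(G))$. Applying (3) to $E=A-x$ gives $T(x+k)\le T(x)+\|k\|$. Hence

$$
\{T\le s\}+r\mathcal K\subset\{T\le s+r\}.
$$

Put $p=\mathbb P(U\le u)$, and take $s=-z_u$ and $r=z_u-z_{u'}$. Isoperimetry yields

$$
\mathbb P(U\le u')\ge\Phi\big(\Phi^{-1}(p)+z_u-z_{u'}\big),\qquad u\le u'<1.\tag{4}
$$

**Step 2: part 1.** Letting $u'\uparrow1/2$ in (4) gives $b_-\ge\Phi^{-1}(p)+z_u$, which is the first inequality. The second follows on replacing $A$ by its complement.

For a half-space, normalize $L$ so that $L(G)$ is standard normal. Then $U=\Phi(c-L(G))$, $b_-=-c$ and $b_+=c$, and both bounds are equalities.

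**Step 3: part 2.** The element $\iota G'$ has the law of $G'$ and is independent of $G$. Therefore, almost surely,

$$
\Phi(T(\iota G))=\mathbb P(\iota(G+G')\in A\mid G)=1-U.
$$

Since $\iota G$ has the law of $G$, the variables $U$ and $1-U$ have the same law. Thus $b_\pm\le0$, and part 1 applies.

**Step 4: part 3.** If $p\le u$, there is nothing to prove. If $p=1$, then $m\ge1/2-u$ and the bound is at least one. Otherwise, $\eta=\Phi^{-1}(p)+z_u$ is positive and finite.

Let $N$ be standard normal. By (4), $U$ is stochastically smaller than $\max\{u,\Phi(N-\eta)\}$. Since $\mathbb P(\Phi(N-\eta)<u)=p$,

$$
\tfrac12-m\le\mathbb EU\le\mathbb E\Phi(N-\eta)+up=\Phi(-\eta/\sqrt2)+up.
$$

The difference $p-u$ is the standard normal measure of an interval of length $\eta$. Hence

$$
p-u\le2\Phi(\eta/2)-1\le2\Phi(\eta/\sqrt2)-1\le2up+2m.
$$

Rearranging gives the bound on $p$. The complement of $A$ gives the other tail. ∎

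### A.2 Proof of Theorem 2

Write $\hat h_n^w=\theta_n^{-1}(\theta^w)$. We use the following lemma, proved in Appendix B.

**Lemma 1.** *Under Assumptions A.1 and A.2, $G$ has a continuous version, and $q(h)+\sqrt2G(h)\to\infty$ almost surely as $|h|\to\infty$. Suppose also that Assumption A.3 holds. For $k$ independent weight vectors applied to the same data,*

$$
(\hat h_n^{w^{(1)}},\dots,\hat h_n^{w^{(k)}})\rightsquigarrow(\hat h_1,\dots,\hat h_k),
$$

*where $\hat h_l$ minimizes $q+G+G_l$, and $G,G_1,\dots,G_k$ are i.i.d.*

**Step 1: the limit.** Let $U_n=\Pi_n(\psi\le\psi^*)$. We pass to this conditional probability through independent replicates, as in Bücher and Kojadinovic (2019).

The process $q+G+G_l$ is continuous, tends to infinity and has a unique minimizer. So the events $\{G+G_l\in A\}$ and $\{v^T\hat h_l\le0\}$ agree almost surely. By (1), Lemma 1 and the absence of an atom at zero,

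$$
\mathbb EU_n^k=\mathbb P\big(\psi(\theta^{w^{(l)}})\le\psi^*\text{ for all }l\le k\big)\to\mathbb P\big(v^T\hat h_l\le0\text{ for all }l\le k\big)=\mathbb EU^k.
$$

The variables lie in $[0,1]$, so $U_n\rightsquigarrow U$.

Lemma 1 also gives $\lim_{K\to\infty}\limsup_n\mathbb E\,\Pi_n(|\psi-\psi^*|>K\delta_n)=0$. When this posterior probability is below $\alpha/2$, both endpoints of $I_n$ lie within $K\delta_n$ of $\psi^*$. Markov's inequality proves the statement about length.

**Step 2: coverage.** If $\psi^*<Q(\alpha/2)$, then $U_n<\alpha/2$. If $\psi^*>Q(1-\alpha/2)$, then $U_n\ge1-\alpha/2$. By the portmanteau theorem, the upper limits of the two error probabilities are at most $\mathbb P(U\le\alpha/2)$ and $\mathbb P(U\ge1-\alpha/2)$. Parts 1 and 3 of Theorem 1 now give part 2.

Under Assumption S, let $(\iota x)(h)=x(-h)$. The covariance of $G$ is $\{D(s,0)+D(t,0)-D(s,t)\}/2$, so $\iota$ preserves its law. Since $q$ is even, $\iota$ negates the minimizer of $q+x$. By Assumption A.3, almost surely exactly one of $G+G'$ and $\iota(G+G')$ lies in $A$. Part 2 of Theorem 1 gives the claims about $I_n$ in part 3.

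**Step 3: finitely many draws.** Given the data, the number of draws at or below $\psi^*$ is binomial $(B,U_n)$. Thus $\mathbb P(\psi^*\notin I_n^{j,B})\le\mathbb E\chi(U_n)$, where

$$
\chi(u)=\mathbb P({\rm Bin}(B,u)\le j-1)+\mathbb P({\rm Bin}(B,u)\ge B+1-j).
$$

This polynomial is symmetric about $1/2$. Its derivative is a positive multiple of $u^{B-j}(1-u)^{j-1}-u^{j-1}(1-u)^{B-j}$, which is nonnegative for $u\ge1/2$.

By part 2 of Theorem 1, $|U-1/2|$ is stochastically no larger than it would be for uniform $U$. Therefore

$$
\mathbb E\chi(U_n)\to\mathbb E\chi(U)\le\int_0^1\chi(u)\,du=\frac{2j}{B+1}.\qquad∎
$$

### A.3 Proof of Corollary 1

The next lemma, proved in Appendix B, verifies Assumption A.3. Case (b) uses the Cameron–Martin theorem in the manner of Cattaneo et al. (2025).

**Lemma 2.** *Let $q$ be a continuous function and $G$ a continuous centered Gaussian process on a Euclidean space. Suppose that $G(0)=0$, that ${\rm Var}\{G(s)-G(t)\}>0$ for $s\ne t$, and that $q+G$ attains its minimum almost surely. Then the minimizer $\hat h$ is almost surely unique. Moreover, $\mathbb P(v^T\hat h=0)=0$ for every $v\ne0$ in each of the following cases:*

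*(a) $G$ is linear and $q$ is differentiable;*

*(b) $G$ has stationary increments, and on every ball $q$ belongs to the Cameron–Martin space of $G$.*

Take $\delta_n=c_n=n^{-1/3}$, $\theta_n(h)=\theta^*+\delta_nh$ and $v=a$.

**Step 1: the drift.** By dominated convergence, as $h\to0$,

$$
\mathcal R(\theta^*+h)-\mathcal R(\theta^*)=-\mathbb E\int_{-Z^Th}^0\mu_1(s,Z)\,ds=-\mathbb E[\mu_1(0,Z)Z]^Th+\tfrac12h^THh+o(|h|^2).
$$

The linear term vanishes because $\theta^*$ is an interior minimizer. The risk is continuous and has a unique minimizer on a compact set, so $\mathcal R(\theta)-\mathcal R(\theta^*)\gtrsim|\theta-\theta^*|^2$ on $\Theta$. Assumption A.1 holds with $q(h)=h^THh/2$ and $\gamma=2$.

**Step 2: the noise.** Locally uniformly,

$$
n\mathbb E(f_{n,s}-f_{n,t})^2=\delta_n^{-1}\,\mathbb E\Big|\int_{-\delta_nZ^Ts}^{-\delta_nZ^Tt}\mu_2(r,Z)\,dr\Big|\to D(s,t)=\mathbb E\big[\mu_2(0,Z)\,|Z^T(s-t)|\big].
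$$

Let $C_Z$ bound $|Z|$. The envelope $F_{n,K}=c_n|Y|\mathbf 1(|S|\le C_ZK\delta_n)$ satisfies $n\mathbb EF_{n,K}^2\lesssim K$ and tends to zero uniformly.

Each $f_{n,h}$ is the product of this envelope, the sign of $Y$, and a difference of two half-space indicators. Half-spaces form a VC class, which gives the covering bound. Thus Assumption A.2 holds with $\beta=1/2$. Assumption S is immediate from the formulas for $q$ and $D$.

**Step 3: the limit.** The function $D$ depends only on $s-t$. It is positive for $s\ne t$, because $H$ is positive definite and $\mu_2(0,z)>0$.

Let $e_h(s,z)=\mathbf 1(s>-z^Th)-\mathbf 1(s>0)$. We can represent $G(h)=\int e_h\,dW$, where $W$ is white noise with intensity $\nu(ds,dz)=\mu_2(0,z)\,ds\,P_Z(dz)$. For $|h|\le K$,

$$
q(h)=\int e_h\varphi\,d\nu,\qquad\varphi(s,z)=-\frac{s\,\partial_s\mu_1(0,z)}{\mu_2(0,z)}\,\mathbf 1(|s|\le C_ZK).
$$

Since $\varphi\in L^2(\nu)$, the restriction of $q$ to this ball lies in the Cameron–Martin space. Lemma 2(b), applied to $\sqrt2G$, gives Assumption A.3. ∎

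### A.4 Proof of Corollary 2

Take $\delta_n=n^{-1/(2\kappa-2)}$ and $c_n=n^{-1/2}\delta_n^{-1}$, so that $nc_n=\delta_n^{-\kappa}$.

**Case 1.** Let $\theta_n(h)=\theta^*+\delta_nh$ and $v=a$. Uniform convergence on the unit sphere, together with compactness of $\Theta$, gives $\mathcal R(\theta)-\mathcal R(\theta^*)\gtrsim|\theta-\theta^*|^\kappa$. So Assumption A.1 holds with $\gamma=\kappa$.

The Lipschitz condition gives

$$
\sup_x|f_{n,s}(x)-f_{n,t}(x)|\lesssim n^{-1/2}|s-t|.\tag{5}
$$

This yields the envelope and covering conditions with $\beta=1$. Dominated convergence gives $D(s,t)=(s-t)^T\Delta(s-t)$. Thus $G$ is linear, Assumption S holds, and Lemma 2(a) gives Assumption A.3.

**Case 2.** The degree $\kappa$ is even and at least four. By the implicit function theorem, the partial minimizer $u=\phi(t)$ is smooth near zero, and $\phi(t)=O(|t|^2)$. Extend it from a small neighborhood of zero to a Lipschitz map $\mathcal N\to\mathcal N^\perp$. As $(t,u)\to0$,

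$$
\mathcal R(\theta^*+t+\phi(t)+u)-\mathcal R(\theta^*)=\tfrac12u^THu+q_0(t)+o(|u|^2+|t|^\kappa).
$$

By compactness, the left side is bounded below by a positive multiple of $|u|^2+|t|^\kappa$ throughout $\Theta$.

For $h=h_1+h_2\in\mathcal N^\perp\oplus\mathcal N$, define

$$
\theta_n(h)=\theta^*+\delta_nh_2+\phi(\delta_nh_2)+\delta_n^{\kappa/2}h_1.
$$

This is a bijection of $\mathbb R^d$, and we let $\mathcal H_n=\theta_n^{-1}(\Theta)$. It is Lipschitz with constant $O(\delta_n)$, and $\delta_n^{-1}(\theta_n(h)-\theta^*)\to h_2$ locally uniformly. Hence (1) holds with $v\ne0$ the projection of $a$ onto $\mathcal N$.

Assumption A.1 holds with $q(h)=h_1^THh_1/2+q_0(h_2)$ and $\gamma=2$. Inequality (5) still holds, so Assumption A.2 holds with $\beta=1$ and $D(s,t)=(s_2-t_2)^T\Delta(s_2-t_2)$. Assumption S holds as well.

The limiting minimizer has $h_1=0$, and its component $h_2$ minimizes $q_0$ plus a nondegenerate linear Gaussian process on $\mathcal N$. Lemma 2(a) gives Assumption A.3. ∎

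### A.5 Proof of Theorem 3

Write $e_i=\varepsilon_i|e_i|$, and condition on the design and on all $|e_i|$. The sign vector $\varepsilon$ is then uniform on $\{-1,1\}^n$. Let $r_S(\varepsilon_S)$ be the conditional probability that $t_S>\psi^*$. Equivariance gives $r_S(\varepsilon_S)+r_S(-\varepsilon_S)\le1$.

For two sign vectors, put $S=\{i:\varepsilon_i\ne\varepsilon_i'\}$ and $\tau(\varepsilon,\varepsilon')=r_S(\varepsilon_S)$. Since $\varepsilon'_S=-\varepsilon_S$,

$$
\tau(\varepsilon,\varepsilon')+\tau(\varepsilon',\varepsilon)\le1.
$$

If $\varepsilon'$ is an independent uniform vector, then $S$ is a uniform subset independent of $\varepsilon$. Therefore $\Pi_n(\psi>\psi^*)=\mathbb E[\tau(\varepsilon,\varepsilon')\mid\varepsilon]$.

Let $E$ be the set of sign vectors for which this probability is at least $1-\alpha/2$, and let $p=\mathbb P(\varepsilon\in E)$. Splitting according to whether $\varepsilon'\in E$ gives

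$$
(1-\alpha/2)\,p\le\mathbb E[\mathbf 1_E(\varepsilon)\,\tau(\varepsilon,\varepsilon')]\le p^2/2+p(1-p).
$$

Thus $p\le\alpha$. The lower endpoint of $I_n$ can exceed $\psi^*$ only on $E$. The same argument applied to the event $t_S<\psi^*$ bounds the other error by $\alpha$.

For sharpness, take a location model with continuous errors and $1\le k\le n$. Let $t_S=Y_j$ for the least $j\in S\cap\{1,\dots,k\}$, and use the coin if there is none. When the first $k$ errors have the same sign, the posterior mass on the other side of $\psi^*$ is $2^{-k-1}$. For every $\alpha>2^{-k}$, the interval therefore misses with probability at least $2^{1-k}$. Now let $\alpha\downarrow2^{-k}$. ∎

## B Proof of Technical Details

### B.1 Proof of Lemma 1

Let $M_n^w(h)=\sum_iw_if_{n,h}(X_i)$. Its mean is $n\mathbb Ef_{n,h}$, and $\hat h_n^w$ minimizes it. The theorem numbers below refer to van der Vaart and Wellner (1996).

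**Step 1: tightness.** Their Theorem 2.14.1 applies to a class with envelope $F$ and the covering bound of Assumption A.2. It bounds the expected supremum of a centered sum of $N$ i.i.d. terms by a constant times $(N\mathbb EF^2)^{1/2}$.

For i.i.d. weights, the class $\{wf_{n,h}\}$ has the same covering bound, with envelope $wF_{n,K}$. For multinomial weights, apply the inequality once to the data and once to the resample given the data. In both cases,

$$
\mathbb E\sup_{|h|\le K}|M_n^w(h)-n\mathbb Ef_{n,h}|\lesssim K^\beta,\qquad K\ge1.\tag{6}
$$

Since $M_n^w(\hat h_n^w)\le M_n^w(0)=0$, the event $2^j\le|\hat h_n^w|<2^{j+1}$ forces the supremum in (6), with $K=2^{j+1}$, to be at least $c2^{j\gamma}$. By Markov's inequality,

$$
\mathbb P(|\hat h_n^w|\ge2^J)\lesssim\sum_{j\ge J}2^{j(\beta-\gamma)}.
$$

This tends to zero as $J\to\infty$, uniformly in $n$.

**Step 2: local convergence for i.i.d. weights.** Fix $K$. We check the three conditions of their Theorem 2.11.1 on the ball $|h|\le K$.

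- The Lindeberg condition holds because, for every $\eta>0$,
$$
n\mathbb E\big[w^2F_{n,K}^2\mathbf 1(wF_{n,K}>\eta)\big]\le CK^{2\beta}\,\mathbb E\big[w^2\mathbf 1(w\sup\nolimits_xF_{n,K}>\eta)\big]\to0.
$$
- The variances of increments over shrinking distances tend to zero uniformly, by Assumption A.2(1).
- The random entropy integral over a shrinking interval tends to zero in probability, by the covering bound and because $\sum_iw_i^2F_{n,K}^2(X_i)=O_P(1)$.

The centered process is therefore asymptotically equicontinuous in the Euclidean metric.

Now $\mathbb E[w_i^{(l)}w_i^{(l')}]=1+\mathbf 1(l=l')$ and $n\,\mathbb Ef_{n,s}\,\mathbb Ef_{n,t}\to0$. The Lindeberg theorem gives the finite-dimensional limits, so

$$
(M_n^{w^{(l)}})_{l\le k}\rightsquigarrow(q+G+G_l)_{l\le k}\tag{7}
$$

uniformly on compact sets, with continuous limit paths.

By Fatou's lemma, (6) also holds for the limit. Hence $\sum_j2^{-j\gamma}\sup_{|h|\le2^j}|G(h)|$ is almost surely finite. Since $q(h)\ge c|h|^\gamma$ for $|h|\ge1$, the limit process tends to infinity.

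**Step 3: multinomial weights.** Draw an infinite resample from the data and an independent Poisson variable $N$ with mean $n$. The first $N$ draws produce i.i.d. Poisson(1) weights, and the first $n$ produce multinomial weights.

The two criteria differ by a sum over $|N-n|$ draws, and $\mathbb E|N-n|\le\sqrt n$. Apply the maximal inequality conditionally on the data and on $N$. The expected supremum of the difference over $|h|\le K$ is at most a constant times

$$
n^{-1/2}\,\mathbb E\sup_{|h|\le K}\Big|\sum_if_{n,h}(X_i)\Big|+\big(\sqrt n\,\mathbb EF_{n,K}^2\big)^{1/2}=O(n^{-1/4}).
$$

Using this coupling independently for each of the $k$ resamples proves (7) for multinomial weights.

**Step 4: the minimizers.** The argmax theorem (their Theorem 3.2.2) states that tight minimizers converge in law when the criteria converge uniformly on compact sets to a continuous process with a unique minimizer. Apply it to $\sum_lM_n^{w^{(l)}}(h_l)$ on $\mathbb R^{dk}$. ∎

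### B.2 Proof of Lemma 2

Lemma 2.6 of Kim and Pollard (1990) concerns a continuous Gaussian process on a $\sigma$-compact metric space whose increments all have positive variance. It states that such a process almost surely does not attain its extremum at two points. This gives uniqueness on the whole space, on any subspace, and on any closed ball.

**(a)** Write $G(h)=\xi^Th$, where $\xi$ has a density. Suppose $v^T\hat h=0$. Then $\hat h$ is also the minimizer on $v^\perp$, so it is almost surely determined by the projection $\xi_\perp$ of $\xi$ onto $v^\perp$. The first order condition $v^T\xi=-v^T\nabla q(\hat h)$ then makes $v^T\xi$ equal to a function of $\xi_\perp$. This has probability zero, by Fubini's theorem.

**(b)** Let $E_t$ be the event that $G$ has a local minimizer on the hyperplane $v^Th=t$. Almost surely, every local minimizer is the unique minimizer $h_J$ over some closed ball $J$ with rational center and radius.

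There are countably many such balls, and each $v^Th_J$ has at most countably many atoms. Hence $\mathbb P(E_t)=0$ for all but countably many $t$. By stationarity of the increments, $\mathbb P(E_t)$ does not depend on $t$, so $\mathbb P(E_0)=0$.

On each ball, the laws of $G$ and $q+G$ are equivalent by the Cameron–Martin theorem. Thus $q+G$ almost surely has no local minimizer on $v^Th=0$. ∎

### B.3 Proof of Proposition 1

Let $F$ be the distribution function of $X$, and let $F_n(\theta)$ be the fraction of observations below $\theta$. Put

$$
y=\sqrt n\{2F(\theta)-1\}=\sqrt n\,{\rm sign}(\theta)|\theta|^{1/\lambda},\qquad S_n=\sqrt n\{2F_n(\theta)-1\}.
$$

The prior density of $y$ is proportional to $|y|^{\lambda-1}$. By Donsker's theorem, $K_n=\sup|S_n-y|=O_P(1)$. Also, $S_n=y+\xi_n+o_P(1)$ uniformly for bounded $y$, where $\xi_n\rightsquigarrow\xi\sim N(0,1)$.

When $0<F_n<1$, the ETEL spreads mass $1/2$ evenly over the observations on each side of $\theta$. Therefore

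$$
\prod_inp_i(\theta)=\exp\{-n\,{\rm KL}(F_n(\theta)\,\|\,\tfrac12)\},
$$

where KL is the divergence between Bernoulli laws. Otherwise the ETEL is zero. The product is at most $e^{-S_n^2/2}$ by Pinsker's inequality, and equals $e^{-S_n^2/2+o(1)}$ for bounded $S_n$.

Next, $\mathcal R_n'=S_n/(2\sqrt n)$ almost everywhere, and $|\theta|\le|y|/\sqrt n$. Hence

$$
\alpha_n|\mathcal R_n(\theta)-\mathcal R_n(0)|\le\frac{\alpha_n}{2n}\,|y|\,(|y|+K_n).
$$

Since $\alpha_n=o(n)$, dominated convergence on the events $\{K_n\le K\}$ gives

$$
\Pi_{\rm PE}(\theta\le0\mid X_{1:n})\rightsquigarrow\frac{M(\xi)}{M(\xi)+M(-\xi)},\qquad M(z)=\int_0^\infty t^{\lambda-1}e^{zt-t^2/2}\,dt.
$$

The limiting coverage is therefore $\mathbb P(|\xi|\le z^*)$, where $z^*>0$ solves $M(z^*)/M(-z^*)=(2-\alpha)/\alpha$.

For $z>0$, the ratio $M(z)/M(-z)$ is the mean of $e^{2zt}$ under the density proportional to $t^{\lambda-1}e^{-zt-t^2/2}$. This family has a strictly monotone likelihood ratio in $\lambda$, and its mass escapes to infinity as $\lambda\to\infty$. So the ratio increases strictly with $\lambda$ and tends to infinity. At $\lambda=1$ it equals $\Phi(z)/\Phi(-z)$. It follows that $z^*<z_{\alpha/2}$ for $\lambda>1$, and that $z^*\to0$ as $\lambda\to\infty$. ∎
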